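# The Price of Indexability in Locally Correlated Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker searches a Brownian landscape on a bounded interval. She consumes the outcome of each alternative she tries and pays no other search cost. Her utility increases up to an ideal outcome, possibly infinite, that exceeds every outcome known at the start. An index policy must choose the experiment inside an unexplored gap from that gap's own state. We determine the cost of this requirement as the discount factor $\delta$ tends to one. With free choice of location, minimal regret is asymptotic to an explicit multiple of $\ln\frac1{1-\delta}$, and optimal experiments are spaced in proportion to the squared shortfall from the best outcome. If gaps are instead split at a fraction drawn from a fixed nonlattice distribution, the Gittins-index policy multiplies regret by the reciprocal of the expected entropy of a split. No fixed local protocol keeps the multiplier asymptotically below $1/\ln 2\approx1.44$, and this constant is sharp. It remains the exact worst-case price when protocols are tuned to $\delta$ but not to the outside option. Yet a choice between halving a gap and cutting off a third of it removes the entire first-order loss.

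## 1 Introduction

How much does a forward-looking searcher give up by following an index policy? Gori and Khounsari [2026] show that search over a locally correlated landscape is solved by Gittins indices under a *granularity constraint*. Under this constraint, the searcher picks an unexplored gap and a fixed local protocol picks the point inside it. Their random-walk examples show that indexability can fail once she picks the point herself. These findings leave two questions open. What does the unconstrained searcher do? And can a well-chosen protocol make the index policy a good approximation to her behavior?

We answer both questions for a patient searcher on a Brownian landscape. The setting is the continuous counterpart of those examples. The domain is bounded, there may be an outside option, and the only cost of an experiment is that its outcome must be consumed. Utility is increasing up to an ideal outcome that lies above everything known initially. This covers risk neutrality and the quadratic loss of Callander [2011]. We measure performance by *regret*, the expected discounted loss relative to knowing the landscape.

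We first solve the unconstrained problem to first order. Write $L=\ln\frac1{1-\delta}$, let $\sigma$ be the volatility, and let $D(x)$ be the shortfall of the outcome at $x$ from the highest available outcome. When the ideal outcome is out of reach, an optimal searcher eventually covers the landscape with experiments whose spacing near $x$ is approximately

$$\frac{2D(x)^2}{\sigma^2L}.$$

Her regret is asymptotic to $\mathcal C L$ for an explicit constant $\mathcal C$ (Theorem 1).

Our main results compare index policies with this benchmark. Suppose the protocol cuts each gap at a random fraction $Z$ of its length, drawn from a fixed nonlattice distribution. Then the regret of the Gittins-index policy is asymptotic to $\mathcal CL/H$, where

$$H=\mathbb E[-Z\ln Z-(1-Z)\ln(1-Z)]$$

(Theorem 2). Uniform sampling therefore doubles regret. Protocols may also respond in arbitrary ways to a gap's length and endpoint outcomes. Nevertheless, for each of them the upper limit of the regret ratio is at least $1/\ln2$, and slightly randomized bisection approaches this value. The same constant is the exact worst-case price when the protocol can be redesigned for every discount factor but must serve all outside options. Even a protocol designed for one discount factor and one initial state loses a nonvanishing fraction (Theorem 3).

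The reason is that the right spacing in one region depends on the best outcome found in another. A local protocol cannot observe that outcome. It must supply a nested sequence of partitions, and the searcher decides only where in the sequence to stop. But an even partition into $n$ pieces cannot be refined into an even partition into $3n/2$ pieces. A protocol that is efficient for one stopping point is therefore wasteful for others, and $1/\ln2$ is the smallest possible average waste.

The results concern regret as $\delta\to1$. Average payoffs under the best constrained and unconstrained policies converge to the same full-information limit. We do not treat unbounded domains, landscapes with jumps, or direct costs of experimentation.

### 1.1 Literature review

Brownian search models go back to Jovanovic and Rob [1990] and Callander [2011]. Forward-looking versions have been made tractable by two-period lives (Garfagnini and Strulovici [2016]), by contiguous search (Urgun and Yariv [2025], Wong [2025]), or by the granularity constraint. We keep the infinite horizon and the free choice of location, and take the patient limit instead.

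With free choice of location the problem is a bandit superprocess, for which index policies are optimal only under special conditions (Whittle [1980], Glazebrook [1982]). For selection among a fixed set of independent decision processes, Chawla, Christou, and Dang [2025] bound the ratio of values lost by committing to local actions. Here the processes branch, the criterion is regret, and we obtain the exact asymptotic loss.

Several ideas below come from other literatures. Theorem 1 is a noiseless, correlated analogue of the regret formula of Lai and Robbins [1985]. Calvin, Hefter, and Herzwurm [2017] and Grill, Valko, and Munos [2018] study midpoint algorithms for approximating a Brownian extremum. The former analyze their algorithm through an inverse-square integral. From the latter we borrow the optimistic score and the method of counting near-optimal intervals. Both papers bound the terminal error, and neither compares local splitting rules with free sampling. Wang, Tan, and Scarlett [2022] treat cumulative regret with observation noise, where it grows polynomially.

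Our flexible policy estimates the maximum on a coarse grid and then adapts its spacing to the estimate, as in Odlyzko's [1995] search for the maximum of a simple random walk. The functional $\int dx/D(x)$ also appears in that problem; see Perret et al. [2015].

Finally, de Bruijn and Erdős [1949] proved that, for any sequence of points on a circle of unit length, $n$ times the largest gap left by the first $n$ points has upper limit at least $1/\ln2$. Lemma 3 is an averaged form of their theorem. The renewal argument in Lemma 2 is standard for random fragmentations; see Janson and Neininger [2008]. Our contribution is to show that these partition problems determine the value of optimal search policies.

## 2 The Model

### 2.1 Search Environment

An *initial state* $S$ consists of locations $a_0<\dots<a_r$ with $r\ge1$, their known outcomes $\psi(a_i)$, and an outside option with known outcome $\rho\ge\max_i\psi(a_i)$. Equality means that the outside option is redundant. The decision maker (DM) searches over $\mathcal X=[a_0,a_r]$.

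Let $\mathbb P_0$ be the law under which $\psi$ consists of independent Brownian bridges with volatility $\sigma>0$ on the intervals $[a_{i-1},a_i]$. This is the law of Brownian motion with any constant drift, conditional on the initial observations.

**Assumption 1.** *The DM's prior $\mathbb P$ has a density with respect to $\mathbb P_0$ that is bounded above and bounded away from zero.*

The leading case is the *Brownian prior* $\mathbb P=\mathbb P_0$. Section 5 uses the extra generality for diffusion landscapes.

**Assumption 2.** *There is an ideal outcome $y^*\in(\rho,\infty]$ such that the utility function $u$ is strictly increasing on $(-\infty,y^*)$. If $y^*$ is finite, it maximizes $u$. For some constant $C$ and all $y,y'$,*

$$|u(y)-u(y')|\le Ce^{C(|y|+|y'|)}|y-y'|.$$

Given $u$, we call a state *admissible* if $\rho<y^*$.

### 2.2 Flexible and Constrained Policies

In each period $t=0,1,\dots$, the DM selects a location or the outside option. She observes its outcome $y_t$ and receives $u(y_t)$. A *gap* is an interval between consecutive observed locations. A *flexible policy* may select any alternative, as a measurable function of the history and an independent randomization.

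A *protocol* is a Markov kernel $\kappa(\cdot\mid\ell,y_L,y_R)$ that assigns a distribution on $(0,\ell)$ to each gap length and pair of endpoint outcomes. A *$\kappa$-constrained policy* selects either a known alternative or a gap. In the second case, the distance of the experiment from the gap's left endpoint is drawn from $\kappa$. This is Assumption 3 of Gori and Khounsari [2026], restricted to bounded gaps.

By an *index policy* we mean a policy under which both the priority of a gap and the experiment made in it depend only on $(\ell,y_L,y_R)$. Every index policy is thus constrained by some protocol. Conversely, under the Brownian prior, the open-bandit argument of Gori and Khounsari [2026, Theorem 1 and Lemma 5] shows that the Gittins-index policy is optimal among $\kappa$-constrained policies. We use this fact only to interpret the results.

### 2.3 Regret

Define the highest outcome and the full-information payoff by

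$$M=\max\Big\{\rho,\ \max_{\mathcal X}\psi\Big\},\qquad u^*=u(\min\{M,y^*\}).$$

The outcome shortfall and the utility loss at $x$ are

$$D(x)=M-\psi(x),\qquad G(x)=u^*-u(\psi(x)).$$

The regret of a policy is

$$\mathcal R=\mathbb E\sum_{t\ge0}\delta^t\big(u^*-u(y_t)\big).$$

Minimizing regret is equivalent to maximizing expected discounted utility. Let $\mathcal R^*(\delta,S)$ be the infimum over flexible policies, and let $\mathcal R^\kappa(\delta,S)$ be the infimum over $\kappa$-constrained policies. Throughout,

$$T=\frac1{1-\delta},\qquad L=\ln T.$$

Limits are taken as $\delta\to1$, with the state, the prior, and $u$ held fixed.

## 3 Optimal Flexible Search

Define

$$\mathcal C(S)=\frac{\sigma^2}{2}\,\mathbb E\left[\mathbf 1\{M<y^*\}\int_{\mathcal X}\frac{G(x)}{D(x)^2}\,dx\right].$$

A family of policies indexed by $\delta$ is *first-order optimal* if its regret divided by $\mathcal R^*$ tends to one. Every family of optimal policies has this property.

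**Theorem 1 (Flexible search).** *Under Assumptions 1 and 2, $0<\mathcal C(S)<\infty$ and the following hold.*

(i) ***Regret.*** $\mathcal R^*(\delta,S)=(\mathcal C(S)+o(1))\,L$.

(ii) ***Spacing.*** *Take any first-order optimal family, and let $\ell_\delta(x)$ be the length of the gap containing $x$ after $\lceil T\rceil$ periods. For every $\varepsilon>0$,*

$$\mathbb E\left[\mathbf 1\{M<y^*\}\ \mathrm{Leb}\left\{x:\left|\frac{\sigma^2L\,\ell_\delta(x)}{2D(x)^2}-1\right|>\varepsilon\right\}\right]\longrightarrow0.$$

(iii) ***Two experiments per gap suffice.*** *Some first-order optimal family experiments only at the midpoint or the one-third point of a gap.*

A short gap of length $\ell$ at shortfall $D$ hides an improvement with probability about $\exp(-2D^2/(\sigma^2\ell))$. An improvement would be enjoyed for about $T$ periods. The DM can therefore leave the gap alone only when this probability is roughly $1/T$ or less, which determines the spacing. Each experiment near $x$ costs $G(x)$, and adding these costs gives $\mathcal C(S)L$.

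The policies in part (iii) use only one nonlocal statistic to place their experiments: the best outcome found in a preliminary round. The next section shows that a policy with no such information cannot be first-order optimal.

## 4 The Price of Indexability

### 4.1 Scale-Free Protocols

Let $F$ be a distribution on $(0,1)$. The *scale-free protocol* $F$ cuts each gap at an independent fraction $Z\sim F$ of its length. Gori and Khounsari use symmetric protocols of this kind in their Brownian application. Define

$$H(F)=\mathbb E[-Z\ln Z-(1-Z)\ln(1-Z)]\in(0,\ln2].$$

We call $F$ *nonlattice* if there is no $\lambda>0$ such that $\ln Z$ and $\ln(1-Z)$ both lie in $\lambda\mathbb Z$ almost surely. Every distribution with a density is nonlattice. Exact bisection is not.

**Theorem 2 (Entropy law).** *Under Assumptions 1 and 2, every nonlattice scale-free protocol $F$ satisfies*

$$\lim_{\delta\to1}\frac{\mathcal R^F(\delta,S)}{\mathcal R^*(\delta,S)}=\frac1{H(F)}.$$

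The ratio does not depend on preferences, volatility, or initial information. Among these protocols, a patient DM prefers the one with the larger entropy.

### 4.2 Arbitrary Protocols

A general protocol can lean toward the better endpoint, treat long and short gaps differently, or scan a gap from one side. The next theorem bounds what any such design can achieve.

**Theorem 3 (Price of indexability).** *Suppose that Assumptions 1 and 2 hold.*

(i) ***Fixed protocols.*** *At every admissible state,*

$$\inf_\kappa\ \limsup_{\delta\to1}\frac{\mathcal R^\kappa(\delta,S)}{\mathcal R^*(\delta,S)}=\frac1{\ln2}.$$

(ii) ***Protocols tuned to the discount factor.*** *Under the Brownian prior,*

$$\sup_{\mathcal K}\ \liminf_{\delta\to1}\ \inf_\kappa\ \max_{S\in\mathcal K}\frac{\mathcal R^\kappa(\delta,S)}{\mathcal R^*(\delta,S)}=\frac1{\ln2},$$

*where $\mathcal K$ ranges over finite sets of admissible states. The same holds with $\limsup$ in place of $\liminf$. The supremum is approached by sets of states that share a single gap and differ only in the outside option.*

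(iii) ***Protocols tuned to the discount factor and the state.*** *At every admissible state,*

$$\liminf_{\delta\to1}\ \inf_\kappa\frac{\mathcal R^\kappa(\delta,S)}{\mathcal R^*(\delta,S)}>1.$$

Part (i) treats the protocol as a technology. Part (ii) treats it as part of a solution method: an index rule may depend on $\delta$, but it must handle a gap in the same way whatever else is available. Both interpretations give the same price, an increase in regret of about 44 percent.

Part (iii) implies that, from any admissible state, no index policy is optimal for a sufficiently patient DM. Knowing the initial outside option is not enough, because discoveries in one region become the outside option for the others. We do not determine the value of the limit in (iii). By part (i), it is at most $1/\ln2$.

Together with Theorem 1(iii), these results show how little control is needed to escape the loss. With one available experiment per gap, the price is $1/\ln2$. With a choice between two, it is one.

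## 5 Applications

### 5.1 Risk-Neutral Search

Let $u(y)=y$ and take the Brownian prior. Consider one gap of length $a$ with equal endpoint outcomes and a redundant outside option. Then $\mathcal C=\frac{\sigma^2}2\mathbb E\int dx/D(x)$.

By Vervaat [1979], a standard bridge shifted cyclically to start at its extremum is a normalized Brownian excursion. At time $x$, that excursion is distributed as $\sqrt{x(1-x)}\,\chi_3$, where $\chi_3$ is the norm of a standard Gaussian vector in $\mathbb R^3$. Since $\mathbb E[1/\chi_3]=\sqrt{2/\pi}$, Brownian scaling gives

$$\mathcal R^*\sim\sigma\sqrt{\frac{\pi a}2}\,\ln\frac1{1-\delta}.$$

Uniform sampling has $H=1/2$, so its Gittins-index policy has regret asymptotic to $\sigma\sqrt{2\pi a}\,L$.

### 5.2 Policy Search with an Ideal Outcome

Let $u(y)=-y^2$, as in Callander [2011], and suppose that all known outcomes are negative. The case of positive outcomes is its mirror image. Here $y^*=0$, and $G=D(D+2|M|)$ when $M<0$. Hence

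$$\mathcal C=\frac{\sigma^2}2\,\mathbb E\left[\mathbf 1\{M<0\}\left(|\mathcal X|+2|M|\int_{\mathcal X}\frac{dx}{D(x)}\right)\right].$$

All first-order regret comes from landscapes on which the ideal outcome is infeasible. It is the cost of verifying that no better policy exists.

### 5.3 Diffusion Landscapes

Suppose that $d\psi=b(\psi)\,dx+s(\psi)\,dW$, conditional on the initial observations. Let $b,b',s,s',s''$ be bounded and continuous, with $s$ bounded away from zero. Put $\Phi(y)=\int_0^y dv/s(v)$.

The process $\Phi(\psi)$ has unit volatility and a bounded drift function $\beta$ with bounded derivative. By Girsanov's theorem and Itô's formula, its bridges have a density proportional to $\exp\big(-\frac12\int(\beta^2+\beta')\big)$ with respect to Brownian bridges. Thus $\Phi(\psi)$ satisfies Assumption 1, and $u\circ\Phi^{-1}$ inherits Assumption 2.

Theorems 1, 2, 3(i), and 3(iii) therefore apply, with $D(x)/\sigma$ replaced by $\int_{\psi(x)}^Mdv/s(v)$. The regret constant changes, but the multipliers $1/H(F)$ and $1/\ln2$ do not.

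## Appendix A Preliminaries

We rescale outcomes so that $\sigma=1$. The letter $C$ denotes constants that do not depend on $\delta$. Statements about families of policies also hold along any sequence $\delta\to1$.

For an interval $J$, write $|J|$ for its length and $\operatorname{osc}_J$ for the oscillation of $\psi$ on it. Write $D_J^-,D_J^+,G_J^-,G_J^+$ for the minima and maxima of $D$ and $G$ on $J$. Let $\bar G=\max G$, and let $K$ be the Lipschitz constant of $u$ on $[\min\psi,M]$. By Assumption 2, $\bar G$ and $K$ have moments of all orders.

All randomizations are independent of $\psi$. By Assumption 1, expectations of nonnegative variables under $\mathbb P$ and $\mathbb P_0$ differ by at most a constant factor, uniformly over policies. Under $\mathbb P_0$, conditional on any history and on the randomizations, the gaps contain independent Brownian bridges. This follows by induction from the Markov property. For a gap $[s,t]$ and a level $q\ge\max\{\psi(s),\psi(t)\}$, the reflection principle gives

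$$\mathbb P_0\Big(\max_{[s,t]}\psi\ge q\ \Big|\ \text{history}\Big)=\exp\left(-\frac{2(q-\psi(s))(q-\psi(t))}{t-s}\right).\tag{1}$$

### A.1 Near-Optimal Locations

**Lemma 1.** *If $Y\ge0$ has a finite fourth moment, there is a constant $C$ such that, for all $d>0$,*

$$\int_{\mathcal X}\mathbb E\big[Y\,\mathbf 1\{D(x)\le d\}\big]\,dx\le Cd^{3/2}.$$

*Consequently, $D>0$ almost everywhere and $0<\mathcal C(S)<\infty$.*

*Proof.* Consider an initial gap, written as $[0,a]$, and condition on $\psi(x)$. The event $D(x)\le d$ requires the bridges on both sides of $x$ to stay below $\psi(x)+d$. By (1), the left bridge does so with probability at most

$$\min\left\{1,\ \frac{2d\,(|\psi(x)-\psi(0)|+d)}{x}\right\}.$$

Since $\|\psi(x)-\psi(0)\|_2\le C\sqrt x$, this variable has $L^2$ norm at most $Cd/\sqrt x$. The right bridge satisfies the symmetric bound. Conditional independence and the Cauchy–Schwarz inequality give

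$$\mathbb P(D(x)\le d)\le\frac{Cd^2}{\sqrt{x(a-x)}}.$$

Apply Hölder's inequality with exponents $4$ and $4/3$, and integrate over $x$.

On $\{M<y^*\}$ we have $G\le KD$. The bound with $Y=K$ gives $\mathbb E\int K/D<\infty$, so $\mathcal C$ is finite. It is positive because $\mathbb P(M<y^*)>0$ and $G>0$ almost everywhere on that event. □

### A.2 Splitting Trees

A protocol generates a forest of intervals, called *nodes*. The roots are the initial gaps. Attach an independent uniform variable to every position in the forest. Split each node $[s,t]$ into two children by using its variable to draw from $\kappa(\cdot\mid t-s,\psi(s),\psi(t))$.

A node is split at most once during search. We may therefore run every $\kappa$-constrained policy on this one forest, whatever the discount factor and the outside option. At every date, the policy's gaps are nodes. For a node $J$, let $N_J(h)$ be the number of nodes contained in $J$, including $J$ itself, that are longer than $h$.

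**Lemma 2.** *A scale-free protocol $F$ has the following properties, conditional on the node $J$ where one appears.*

(a) *$\|N_J(h)\|_2\le C|J|/h$.*

(b) *For every $x$ and $h$, the expected number of nodes that have $x$ in their interior and length in $(h/2,h]$ is at most $C$.*

(c) *The expected sum of squared lengths in generation $k$ decreases geometrically in $k$. In particular, the longest node of generation $k$ shrinks to zero almost surely.*

(d) *If $F$ is nonlattice, then $h\,\mathbb EN_J(h)\to|J|/H(F)$ as $h\to0$.*

*Proof.* Choose $\alpha>0$ with $p=\mathbb P(\alpha\le Z\le1-\alpha)>0$, and call a split *balanced* if $Z$ lies in this range.

For (a), split the nodes longer than $h$ one at a time, generation by generation. A balanced cut is more than $\alpha h$ away from all earlier cuts and from the endpoints of $J$. There are thus at most $|J|/(\alpha h)$ balanced splits. So $N_J(h)$ is at most the number of Bernoulli$(p)$ trials needed for $\lfloor|J|/(\alpha h)\rfloor+1$ successes. Also, $N_J(h)=0$ unless $|J|>h$. This proves (a).

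Each balanced split shrinks the node containing $x$ to at most $1-\alpha$ times its length, which proves (b). Part (c) follows from $\mathbb E[Z^2+(1-Z)^2]<1$.

For (d), follow an independent uniform point of $J$ down the tree. Its node in generation $k$ has length $|J|e^{-V_k}$, where $V$ is a random walk. Given $Z$, a step equals $-\ln Z$ with probability $Z$ and $-\ln(1-Z)$ otherwise. The steps are nonlattice with mean $H(F)$. A node $v$ is visited with probability $|v|/|J|$. Hence, with $\tau=\ln(|J|/h)$,

$$\frac h{|J|}\,\mathbb EN_J(h)=\sum_{k\ge0}\mathbb E\big[e^{-(\tau-V_k)}\mathbf 1\{V_k<\tau\}\big].$$

By the key renewal theorem (Feller [1971, Section XI.1]), the right side tends to $H(F)^{-1}\int_0^\infty e^{-s}ds=1/H(F)$. □

The next lemma is deterministic and applies to every protocol.

**Lemma 3.** *For every $\varepsilon>0$ there exist $\theta>1$, an integer $k$, and probability weights $p_1,\dots,p_k$ with the following property. For every splitting tree on an interval $J$ and every $h>0$, the scales $h_j=h\theta^{-j}$ satisfy*

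$$\sum_{j=1}^kp_j\,h_jN_J(h_j)\ge\Big(\frac1{\ln2}-\varepsilon\Big)|J|-h.$$

*Proof.* Fix $\theta$ and $k$. We may assume that $N_J(h_k)$ is finite. Define

$$\varphi(\ell)=\ell\log_2(h/\ell)\quad\text{for }\ell\le h/e,\qquad\varphi(\ell)=\frac he\log_2e\quad\text{for }\ell>h/e.$$

This function is concave, and $\ell\log_2(h/\ell)\le\varphi(\ell)\le h$ for all $\ell>0$. If a node of length $\ell$ has children of lengths $\ell_1$ and $\ell_2$, then

$$\varphi(\ell_1)+\varphi(\ell_2)-\varphi(\ell)\le2\varphi(\ell/2)-\varphi(\ell)\le\min\{\ell,h\}.$$

To check the last step, note that for $\ell\le2h/e$ we have $2\varphi(\ell/2)=\ell\log_2(h/\ell)+\ell\le\varphi(\ell)+\ell$. For $\ell>2h/e$, the middle expression equals $(h/e)\log_2e$, which is less than $2h/e$.

Sum this inequality over all nodes longer than $h_k$. The left side telescopes. The remaining pieces partition $J$ and have length at most $h_k$, so

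$$|J|\,k\log_2\theta-h\le\sum_{|v|>h_k}\min\{|v|,h\}.$$

For every node in this sum,

$$\min\{|v|,h\}\le h_k+\sum_{j=1}^k(\theta-1)h_j\mathbf 1\{|v|>h_j\}.$$

The sum is therefore at most $\sum_jq_jh_jN_J(h_j)$, where $q_j=\theta-1$ for $j<k$ and $q_k=\theta$. Divide by $\sum_jq_j=k(\theta-1)+1\ge1$. The coefficient of $|J|$ becomes

$$\frac{k\log_2\theta}{k(\theta-1)+1}.$$

It exceeds $1/\ln2-\varepsilon$ if we take $\theta$ close to one and then $k$ large. □

## Appendix B Flexible Search and the Entropy Law

### B.1 A Necessary Condition for Low Regret

Let $X_n=\sum_{t<n}(u^*-u(y_t))$ be the undiscounted loss in the first $n$ periods, and set $n_1=\lceil T/L\rceil$. Losses are nonnegative and $\delta^{n_1}\to1$. Hence, uniformly over policies,

$$\mathcal R\ge(1-o(1))\,\mathbb EX_{n_1}.\tag{2}$$

**Lemma 4.** *Consider a family of policies with $\mathcal R\le L^2$ and deterministic dates $n$ with $n_1\le n\le\lceil T\rceil$. Fix $z>0$. With probability tending to one, either $M\ge y^*$ or every gap $J$ remaining after $n$ periods satisfies*

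$$L|J|\le2(D_J^-+z)^2.\tag{3}$$

*For a constrained policy, (3) implies that every node $v$ with $L|v|>2(D_v^-+z)^2$ has been split.*

*Proof.* Let $\hat u$ be the highest utility and $m$ the highest outcome among the alternatives known after $n$ periods. Each of these periods loses at least $u^*-\hat u$. Each has discount weight at least $1/4$ when $T\ge2$. Therefore

$$\mathbb E(u^*-\hat u)\le4\mathcal R/n\le4L^3/T.$$

By Assumption 1 and Markov's inequality, with probability tending to one,

$$\mathbb E_0[u^*-\hat u\mid\text{history}]\le L^4/T.$$

Suppose this holds and $m<y^*$, so that $\hat u=u(m)$. If the landscape reaches a level $q\in(m,y^*)$, then $u^*\ge u(q)$. By (1), every gap $J=[s,t]$ satisfies

$$\big(u(q)-u(m)\big)\exp\left(-\frac{2(q-\psi(s))(q-\psi(t))}{|J|}\right)\le\frac{L^4}T.$$

This holds simultaneously for all rational $q\in(m,y^*)$, and hence for all real $q$ in that interval.

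On $\{M<y^*\}$, take $q=M+z'$ with $z'=\frac12\min\{z,y^*-M\}$. Since $m\le M$,

$$|J|\Big(L-4\ln L+\ln\big[u(M+z')-u(M)\big]\Big)\le2(D_J^++z/2)^2.$$

For a fixed landscape, the factor multiplying $|J|$ is $(1-o(1))L$. All gaps therefore have length $O(1/L)$. Uniform continuity of $\psi$ now gives (3) once $L$ exceeds a threshold that depends only on $\psi$ and $z$.

Finally, an unsplit node $v$ lies inside some gap $J$, and then $L|v|\le L|J|\le2(D_J^-+z)^2\le2(D_v^-+z)^2$. □

We record a consequence for constrained policies. If (3) holds after $n_1$ periods, then every finite partition of $\mathcal X$ into nodes $J$ satisfies

$$X_{n_1}\ge\sum_JG_J^-\,N_J(\beta_J/L),\qquad\beta_J=2(D_J^++z)^2.\tag{4}$$

### B.2 Construction of Policies

Fix $\eta,\gamma\in(0,1)$, $z>0$, and an integer $k$. Define

$$\Lambda(\ell)=(1+\eta)L+2\ln^+(1/\ell),\qquad w(\ell)=\sqrt{\ell\Lambda(\ell)/2},\qquad A(d)=\max\left\{\gamma,\frac{2(d^+)^2}{1+2\eta}\right\}.$$

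The function $w$ is increasing when $L\ge2$. We construct a flexible policy and an $F$-constrained policy together. Except in Stage 2, the flexible policy splits gaps at their midpoints.

*Stage 1: pilot.* Split all nodes in generations $0,\dots,k-1$, and call the resulting gaps *cells*. Let $\hat m$ be the highest known outcome, and let $B_k=\{\hat m<y^*\}$.

*Stage 2: equal division.* This stage belongs only to the flexible policy. For each cell $J=[s,t]$, put $d_J=\hat m-\psi(s)$. Let $n_J$ be the smallest integer of the form $2^i3^j$ that is at least $|J|L/A(d_J-z)$. Divide $J$ into $n_J$ equal parts. An interval is trisected by cutting off a third and halving the rest, so only the experiments allowed in Theorem 1(iii) are used. For the constrained policy, set $n_J=1$.

*Stage 3: optimistic search.* Give each known alternative a score equal to its outcome. Give each gap $v=[s,t]$ the score $\max\{\psi(s),\psi(t)\}+w(|v|)$. In every period, select an option with the highest score.

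*Switching rule.* From the end of the pilot onward, abandon these stages as soon as an outcome of at least $y^*$ is known. Select a gap with one endpoint outcome below $y^*$ and the other at least $y^*$. Split it, pass to a child with the same property, and continue forever.

Let $\mathcal V$ consist of the intervals with which Stage 3 would begin and all their descendants. Call $v\in\mathcal V$ *live* if $D_v^-\le w(|v|)$. Let $\widetilde N_J$ be the number of live nodes in the cell $J$ that are longer than $\gamma/L$. For large $L$, such a node has $\Lambda(|v|)<(1+2\eta)L$, and therefore

$$|v|>A(D_J^-)/L.\tag{5}$$

**Lemma 5.** *For both policies,*

$$\mathcal R\le\mathbb E\Big[\mathbf 1_{B_k}\sum_JG_J^+\big(n_J-1+\widetilde N_J\big)\Big]+C\gamma^{1/4}L+o(L),$$

*where the sum is over cells and $C$ does not depend on $\eta,\gamma,z$, or $k$.*

*Proof.* We proceed in four steps.

*Step 1: the pilot and the switching rule.* No period loses more than $\bar G$. The pilot and the experiment that triggers a switch thus cost $O(1)$ in expectation.

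After a switch, the current gap always contains a point with outcome $y^*$. If that gap has length $\ell$, the next experiment loses at most $K\Xi\ell^{1/3}$, where $\Xi$ is the $1/3$-Hölder constant of $\psi$. The variable $\Xi$ has moments of all orders. Each split multiplies $\ell$ by at most $\max\{Z,1-Z\}$ for a fresh draw $Z$, with $Z=1/2$ for the flexible policy. So $\mathbb E\ell^{2/3}$ decreases geometrically. By the Cauchy–Schwarz inequality, the total expected loss after a switch is $O(1)$.

*Step 2: a good event.* Let $\mathcal E$ be the event that both of the following hold:

- On every $v\in\mathcal V$, the landscape does not exceed the score of $v$.
- $\operatorname{osc}_J\le C_0w(|J|)$ for every interval $J$ inside an initial gap.

Conditional on the pilot observations and the protocol draws, $\mathcal V$ is deterministic. By (1), a node $v$ violates the first requirement with $\mathbb P_0$-probability at most

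$$e^{-\Lambda(|v|)}\le T^{-1-\eta}|v|^2.$$

Moreover, $\mathbb E_0\sum_{v\in\mathcal V}|v|^2\le C$ by Lemma 2(c). The first requirement thus fails with probability $O(T^{-1-\eta})$.

For the second, write $\psi$ on an initial gap $[0,a]$ as a Brownian motion plus a linear function with Gaussian slope. Consider the windows $[i2^{-j}a,(i+2)2^{-j}a]\cap[0,a]$. For a sufficiently large constant $C$, the oscillation on such a window exceeds $C\sqrt{2^{-j}(L+j)}$ with probability $O(e^{-3(L+j)})$. Every interval lies in a window of comparable length. A union bound shows that, for a suitable $C_0$, the second requirement fails with probability $O(T^{-3})$.

The regret incurred off $\mathcal E$ is at most $T\,\mathbb E[\bar G\mathbf 1_{\mathcal E^c}]$. This tends to zero by Hölder's inequality, because $\bar G$ has moments of all orders.

*Step 3: only live nodes are split.* On $\mathcal E$, the highest score in Stage 3 is always at least $M$. A known alternative is therefore selected only if its outcome is $M$, and it then causes no loss. A selected gap must be live. Stage 2 and the live nodes longer than $\gamma/L$ together cost at most the expectation in the statement.

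*Step 4: short live nodes.* On $\mathcal E$, a live node satisfies $D\le C_1w(|v|)$ throughout $v$, where $C_1=1+C_0$. An experiment at $x$ with outcome below $y^*$ loses at most $KD(x)$. Unless it triggers a switch, splitting $v$ therefore loses at most

$$KC_1\frac{w(|v|)}{|v|}\int_v\mathbf 1\{D(x)\le C_1w(|v|)\}\,dx.$$

Sum over nodes with length in $(h/2,h]$. Conditional on $\psi$, the expected number of these nodes with $x$ in their interior is bounded by a constant. For the flexible policy this number is at most one. For the constrained policy, use Lemma 2(b) and the independence of the forest from $\psi$. By Lemma 1, the expected sum is at most

$$C\,w(h)^{5/2}/h\le C\,h^{1/4}\Lambda(h)^{5/4}.$$

Take $h=2^{-i}\gamma/L$ for $i\ge0$. For large $L$, we have $\Lambda(h)\le3L+2i$. Summing over $i$ gives at most $C\gamma^{1/4}L$. □

As $k\to\infty$, the cells shrink to zero, so $\hat m\to M$. Since $\mathbb P(M=y^*)=0$, it follows that $\mathbf 1_{B_k}\to\mathbf 1\{M<y^*\}$ almost surely.

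### B.3 Proof of Theorem 1

Lemma 1 shows that $0<\mathcal C<\infty$.

*Upper bound.* Use the flexible policy. Because $\ln3/\ln2$ is irrational, the ratio of consecutive integers of the form $2^i3^j$ tends to one. Hence

$$\frac{n_J}L\to\frac{|J|}{A(d_J-z)},\qquad n_J-1\le\frac{2|J|L}\gamma.$$

If $\operatorname{osc}_J\le z$, then $D_J^-\ge d_J-z$. The equal parts of $J$ then have length at most $A(D_J^-)/L$, and (5) gives $\widetilde N_J=0$. In every case, $\widetilde N_J\le2|J|L/\gamma$. Lemma 5 and dominated convergence yield

$$\limsup\frac{\mathcal R}L\le\mathbb E\Big[\mathbf 1_{B_k}\sum_J\frac{|J|G_J^+}{A(d_J-z)}\Big]+\frac{2|\mathcal X|}\gamma\,\mathbb E\Big[\bar G\,\mathbf 1\{\max_J\operatorname{osc}_J>z\}\Big]+C\gamma^{1/4}.$$

Let $k\to\infty$ and then $z\to0$. The second term vanishes. Since $A\ge\gamma$, dominated convergence shows that the first tends to

$$\mathbb E\Big[\mathbf 1\{M<y^*\}\int\frac G{A(D)}\Big]\le(1+2\eta)\,\mathcal C.$$

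Both $\gamma$ and $\eta$ are arbitrary. Letting the parameters vary sufficiently slowly with $\delta$ gives a family with $\limsup\mathcal R/L\le\mathcal C$ that uses only midpoints and one-third points.

*Lower bound.* We may restrict attention to policies with $\mathcal R\le L^2$. Let $J(x)$ be the gap containing $x$ after $n$ periods, where $n_1\le n\le\lceil T\rceil$. Define

$$f_\delta(x)=\mathbf 1\{M<y^*\}\frac{G^-_{J(x)}}{L|J(x)|},\qquad f(x)=\mathbf 1\{M<y^*\}\frac{G(x)}{2D(x)^2}.$$

The right endpoints of all but $r$ gaps were tried during these periods. Therefore

$$X_n\ge L\int f_\delta-r\bar G.\tag{6}$$

Lemma 4 holds for every $z>0$, so $(f-f_\delta)^+\to0$ in $\mathbb P\otimes\mathrm{Leb}$ measure. The function $f$ is integrable, and hence

$$\mathbb E\int(f-f_\delta)^+\to0.\tag{7}$$

Equations (6) and (7) give $\liminf\mathbb EX_{n_1}/L\ge\mathcal C$. Together with (2) and the upper bound, this proves (i) and (iii).

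*Spacing.* For a first-order optimal family,

$$(\mathcal C+o(1))L=\mathcal R\ge\delta^{n_1}\mathbb EX_{n_1}+\tfrac14\,\mathbb E\big[X_{\lceil T\rceil}-X_{n_1}\big].$$

The lower bound on $\mathbb EX_{n_1}$ now implies that $\mathbb EX_{\lceil T\rceil}=(\mathcal C+o(1))L$. Take $n=\lceil T\rceil$. By (6), $\limsup\mathbb E\int f_\delta\le\mathbb E\int f$. Combined with (7), this gives $f_\delta\to f$ in $L^1(\mathbb P\otimes\mathrm{Leb})$.

On $\{M<y^*\}$, we have $G^-_{J(x)}\to G(x)$ in measure, and $G>0$ almost everywhere. Hence $L|J(x)|/(2D(x)^2)\to1$ in measure on that event, which is (ii). □

### B.4 Proof of Theorem 2

Use the cells of generation $k$. Conditional on $\psi$ and on the cells, the trees inside the cells are scale-free trees with law $F$, so Lemma 2 applies to each of them.

For the upper bound, (5) gives $\widetilde N_J\le N_J(A(D_J^-)/L)$. By Lemma 5, Lemma 2(a) and (d), and dominated convergence,

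$$\limsup\frac{\mathcal R^F}L\le\frac1{H(F)}\,\mathbb E\Big[\mathbf 1_{B_k}\sum_J\frac{|J|G_J^+}{A(D_J^-)}\Big]+C\gamma^{1/4}.$$

Let $k\to\infty$ and then $\gamma,\eta\to0$. This gives $\limsup\mathcal R^F/L\le\mathcal C/H(F)$.

For the lower bound, take constrained policies with regret at most $\mathcal R^F+1$. Define

$$Y_\delta=\mathbf 1\{M<y^*\}\,\frac1L\sum_JG_J^-N_J(\beta_J/L).$$

By Lemma 4 and (4), $X_{n_1}/L\ge Y_\delta$ with probability tending to one. Since $\beta_J\ge2z^2$, Lemma 2(a) shows that $Y_\delta$ has a bounded second moment. The exceptional event thus contributes $o(1)$ to $\mathbb EY_\delta$. By (2) and Lemma 2(d),

$$\liminf\frac{\mathcal R^F}L\ge\frac1{H(F)}\,\mathbb E\Big[\mathbf 1\{M<y^*\}\sum_J\frac{|J|G_J^-}{2(D_J^++z)^2}\Big].$$

As $k\to\infty$ and then $z\to0$, the right side tends to $\mathcal C/H(F)$. Theorem 1(i) completes the proof. □

## Appendix C Proof of Theorem 3

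Let $F$ be uniform on a short interval centered at $1/2$. It is nonlattice, and $H(F)$ tends to $\ln2$ as the interval shrinks. Theorem 2 therefore gives the upper bounds in (i) and (ii).

For the lower bounds, we take constrained policies whose regret is within one of the infimum. If that regret exceeds $L^2$ along a sequence, the ratio to $\mathcal R^*$ diverges along it. We may thus assume that Lemma 4 applies.

### C.1 Fixed Protocols

Fix $\kappa$ and $\varepsilon\in(0,1)$, and take $\theta,k,p_1,\dots,p_k$ from Lemma 3. Given $L$, consider the $k$ discount factors $\delta_j=1-e^{-L_j}$, where $L_j=L\theta^j$. Run the corresponding policies on the same landscape and the same forest. Let $X^j$ be the loss $X_{n_1}$ of the $j$th policy.

Fix $z,\zeta>0$. By Lemma 4, almost surely on $\{M<y^*\}$ only finitely many nodes are longer than $\zeta$. The maximal nodes of length at most $\zeta$ then form a finite partition of $\mathcal X$ that does not depend on $L$.

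On $\{M<y^*\}$, outside an event of vanishing probability, (4) holds for all $k$ policies. Apply Lemma 3 in each piece $J$ of the partition with $h=\beta_J/L$, so that $h_j=\beta_J/L_j$. This gives

$$\sum_jp_j\frac{X^j}{L_j}\ge\sum_J\frac{G_J^-}{\beta_J}\sum_jp_jh_jN_J(h_j)\ge\Big(\frac1{\ln2}-\varepsilon\Big)\sum_J\frac{|J|G_J^-}{\beta_J}-\frac1L\sum_JG_J^-.$$

The last term tends to zero almost surely. By (2) and Fatou's lemma,

$$\limsup_{\delta\to1}\frac{\mathcal R^\kappa(\delta,S)}{L}\ge\Big(\frac1{\ln2}-\varepsilon\Big)\,\mathbb E\Big[\mathbf 1\{M<y^*\}\sum_J\frac{|J|G_J^-}{2(D_J^++z)^2}\Big].$$

As $\zeta\to0$ and then $z\to0$, the expectation tends to $\mathcal C$. Since $\varepsilon$ is arbitrary, (i) follows from Theorem 1(i).

### C.2 Protocols Tuned to the Discount Factor

We now vary the outside option instead of the discount factor. Fix $\varepsilon\in(0,1/2)$ and take $\theta,k,p_j$ from Lemma 3. Choose $y$ and $d>0$ with $y+d<y^*$. Let $S_j$ consist of the gap $[0,a]$, with both endpoint outcomes equal to $y$, and the outside option $y+d_j$, where $d_j=d\theta^{-j/2}$. Put

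$$g_j=u(y+d_j)-u(y),\qquad c_j=\frac{a\,g_j}{2d_j^2}.$$

Choose $z>0$ so small that $2z\le\varepsilon d_k$ and $|u(y')-u(y)|\le\varepsilon g_k$ whenever $|y'-y|\le z$. Let $E=\{\max|\psi-y|\le z\}$. In state $S_j$, on $E$, we have $M=y+d_j<y^*$ and

$$(1-\varepsilon)d_j\le D\le d_j+z,\qquad(1-\varepsilon)g_j\le G\le(1+\varepsilon)g_j.$$

We first choose $a$. Let $D_0=\max\psi-\psi\le D$. The contribution of $E^c$ to $\mathcal C(S_j)$ is at most

$$\mathbb E\Big[K\mathbf 1_{E^c}\int_0^a\frac{dx}{D_0}\Big]\le\|K\mathbf 1_{E^c}\|_5\,\Big\|\int_0^a\frac{dx}{D_0}\Big\|_{5/4}.$$

The second norm is finite by Lemma 1 and Jensen's inequality, and it equals $C\sqrt a$ by scaling. The moments of $K$ are bounded for $a\le1$, and $\mathbb P(E^c)\le2e^{-2z^2/a}$. The contribution is therefore $o(a)$. Fix $a$ so small that

$$\mathbb P(E)\ge1-\varepsilon,\qquad\mathcal C(S_j)\le\frac{1+2\varepsilon}{(1-\varepsilon)^2}\,c_j\quad\text{for all }j.$$

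Now take any sequence $\delta\to1$ and any protocols $\kappa_\delta$. For each $\delta$, the policies for the $k$ states run on the same tree, because the protocol does not observe the outside option. Let $X^j$ be the loss $X_{n_1}$ in state $S_j$. Set

$$h=\frac{2(1+\varepsilon)^2d^2}L,\qquad h_j=h\theta^{-j}=\frac{2(1+\varepsilon)^2d_j^2}L.$$

By Lemma 4, on $E$ and outside an event of vanishing probability, the $j$th policy splits every node longer than $h_j$, for each $j$. Then $X^j\ge(1-\varepsilon)g_jN_{[0,a]}(h_j)$, and Lemma 3 gives

$$\sum_jp_j\frac{X^j}{Lc_j}\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\Big(\frac1{\ln2}-\varepsilon-\frac ha\Big).$$

Take expectations, and use (2), Theorem 1(i), and $h\to0$. We obtain

$$\liminf\ \max_j\frac{\mathcal R^{\kappa_\delta}(\delta,S_j)}{\mathcal R^*(\delta,S_j)}\ge\frac{(1-\varepsilon)^4}{(1+\varepsilon)^2(1+2\varepsilon)}\Big(\frac1{\ln2}-\varepsilon\Big).$$

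Letting $\varepsilon\to0$ proves (ii).

### C.3 Protocols Tuned to the Discount Factor and the State

Suppose that (iii) fails. Along some sequence $\delta\to1$, there are then protocols and constrained policies that are first-order optimal. These policies satisfy Theorem 1(ii), under $\mathbb P_0$ as well as under $\mathbb P$. We work under $\mathbb P_0$ and derive a contradiction by redrawing part of the landscape.

*Step 1: a coupling.* Fix an initial gap, of length $a$. Starting from it, repeatedly pass to the longer child, breaking ties to the left. Let $Q$ be the first node of length at most $a/2$, if there is one. Then $a/4<|Q|\le a/2$.

The node $Q$ is found by sequential observations outside its interior. Condition on $Q$, on all randomizations, and on $\psi$ outside the interior of $Q$. The landscape on $Q$ is then a Brownian bridge. Redraw this bridge independently to obtain $\psi'$, and set $\psi'=\psi$ if $Q$ does not exist.

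Jointly with the randomizations, $\psi'$ has the same law as $\psi$. The two forests share the node $Q$ and all nodes that do not overlap it. Run the policy on both landscapes. Let $\ell(x)$ and $\ell'(x)$ be the lengths of the gaps containing $x$ after $\lceil T\rceil$ periods, and use primes for other quantities associated with $\psi'$.

*Step 2: an event of positive probability.* Choose $d>0$ with $\rho+13d<y^*$, and let $I=[\min_i\psi(a_i)-d,\ \rho+d]$. Let $B$ be the event that $Q$ exists, that $\psi$ takes values in $I$ outside the interior of $Q$, and that

$$\max_Q\psi\in[\rho+10d,\rho+11d],\qquad\max_Q\psi'\in[\rho+12d,\rho+13d].$$

With positive probability, the entire landscape $\psi$ stays in $I$. On that event $M<y^*$, so Lemma 4 shows that $Q$ exists except with vanishing probability. By (1) and compactness, each requirement on a maximum has conditional probability bounded away from zero, uniformly over endpoint outcomes in $I$ and lengths in $[a/4,a/2]$. The two bridges are conditionally independent. Hence $\liminf\mathbb P_0(B)>0$.

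*Step 3: incompatible spacings.* On $B$, both $M$ and $M'$ are below $y^*$. For $x\notin Q$, we have $D'(x)-D(x)\in[d,3d]$, and $D(x)$ lies between $9d$ and a constant. There is thus a constant $c>0$ such that

$$\frac9{16}\le\frac{D(x)^2}{D'(x)^2}\le1-2c.$$

Call $x\notin Q$ *regular* if $\ell'(x)<a/4$ and $1/2<\ell(x)/\ell'(x)\le1-c$. Theorem 1(ii), applied to both landscapes, gives

$$\mathbb E_0\big[\mathbf 1_B\,\mathrm{Leb}\{x\notin Q:x\text{ is not regular}\}\big]\to0.\tag{8}$$

At a regular point, both gaps are shorter than $Q$ and contain a point outside it. They therefore belong to the common part of the two forests, and the gap for $\psi$ is contained in the gap for $\psi'$. A gap for $\psi'$ contains at most one gap for $\psi$ with more than half its length. Regular points consequently fill at most a fraction $1-c$ of each gap for $\psi'$ that contains any of them.

On $B$, the points outside $Q$ that are not regular thus have measure at least $c\,|\mathcal X\setminus Q|\ge ca/2$. Since $\liminf\mathbb P_0(B)>0$, this contradicts (8) and proves (iii). □
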